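# Exact Capacity at High SNR of Square MIMO Broadcast Channels with Unknown Interference or Channel Errors above the Noise Floor

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dotzler, Riemensberger and Utschick protect a MIMO downlink against unknown interference by designing for a least favorable noise covariance. If the uncertainty also affects the channel matrices, a least favorable channel need not determine the capacity. We give a converse that does not require one. The transmitter has as many antennas as all receivers together and holds an invertible channel estimate, and each receiver knows its own state. Above a finite power threshold, Gaussian dirty paper coding is exactly optimal in three settings. First, it attains the weighted sum capacity for any bounded uncertainty in the interference covariances, static or fading, provided the channel errors contribute less than an explicit fraction of the noise power. Second, it attains the sum capacity of two non-orthogonal single-antenna users with identical isotropic error models, for any bounded error-to-noise ratio. For static errors this ratio may grow as a small power of the SNR. Third, it attains the sum capacity of $K$ single-antenna users with well-spread channels and bounded isotropic fading errors whose power is up to order $K$ times the noise power. For orthogonal estimates we obtain a closed formula under explicit conditions.

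**Keywords:** MIMO; broadcast channel; imperfect channel knowledge; worst-case noise; capacity

## 1. Introduction

The capacity region of the Gaussian MIMO broadcast channel is known if the transmitter has perfect channel knowledge [1]. For imperfect knowledge, the literature offers three kinds of results: achievable rates and robust designs [2–6], degrees of freedom [7–9], and capacity regions of degraded compound channels [10]. Results of the first kind lack a matching converse, and those of the second ignore every bounded loss. The third kind excludes the usual situation in which users are separated in space.

Building on the minimax duality of Yu [12], Dotzler, Riemensberger and Utschick [11] treat unknown inter-cell interference by computing

$$\min_{\theta}\ C(w;\theta),\tag{1}$$

where $C(w;\theta)$ is the weighted sum capacity for a known state $\theta$. In their work, $\theta$ ranges over a convex set of noise covariances. For any set of static states, (1) bounds the rate of a transmitter that does not know $\theta$. The bound can be loose, however. At power $P$, a channel error of size $P^{-1/2}$ hardly changes (1), yet it leaks interference comparable to the noise. This is the scaling that limited-feedback systems aim for [3].

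This paper determines the capacity in such situations. Theorem 1 covers multi-antenna receivers with arbitrary bounded interference uncertainty. Theorems 2 and 3 cover channel errors whose power exceeds the noise power. These three theorems are equalities at every power above a threshold, which we do not compute. Theorem 4 is a closed formula with explicit conditions. To our knowledge, no exact capacity has been published for these regimes.

The coding scheme is known [2,13,14], and the contribution is the converse. Each user is given a noisy version of its own dirty paper codeword. The cooperative bound of Sato [15] is applied to these signals, and its slack is retained. A Brascamp–Lieb inequality then shows that any gain from shaping or precancelling the leaked interference is at most this slack. Auxiliary outputs have been used in converses by Ozarow [16] and by Gohari and Nair [17], and genies that leave the Gaussian rate unchanged appear in [18]. The closest precursor of our entropy inequality is the two-state argument of Khisti, Erez, Lapidoth and Wornell [19].

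Section 2 introduces the model and Section 3 states the theorems. Section 4 relates them to earlier work and draws consequences. The proofs follow in Section 5.

Logarithms are natural, and Gaussian vectors are zero-mean and proper. We write $|\cdot|$ for the determinant, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. A subscript $k$ selects the block of user $k$, and $[j]$ selects the blocks $1,\dots,j$.

## 2. System Model

A transmitter with $N=\sum_kM_k$ antennas sends independent uniform messages $m_1,\dots,m_K$ to $K\ge2$ users. User $k$ has $M_k$ antennas and receives

$$y_k=H_kx+z_k,\qquad z_k\sim\mathcal{CN}(0,R_k).$$

Every codeword of length $n$ has energy at most $nP$. The state $\theta_k=(H_k,R_k)$, with $R_k\succ0$, lies in a compact set $\Theta_k$ and is known only to receiver $k$. Each user is of one of two types.

- A *static* user has a constant state, and its error probability must vanish uniformly over $\Theta_k$. We put $\langle f\rangle_k=\min_{\Theta_k}f$.
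- A *fading* user has states that are i.i.d. over time with a known law $\pi_k$. We put $\langle f\rangle_k=\mathbb E_{\pi_k}f$.

The transmitter holds estimates $\hat H_k$. Their stack $\hat H\in\mathbb C^{N\times N}$ is fixed and invertible. For weights $w_1\ge\dots\ge w_K>0$, let $C$ be the maximum weighted sum rate over the capacity region. Put $\alpha_j=w_j-w_{j+1}$, with $w_{K+1}=0$.

### 2.1. Robust Dirty Paper Coding

Take $Q\succ0$ with $\operatorname{tr}Q\le P$ and an invertible $A\in\mathbb C^{N\times N}$. Let $x\sim\mathcal{CN}(0,Q)$ and $u=Ax$, with blocks $u_k\in\mathbb C^{M_k}$. Define

$$\Xi_j=A_{[j]}QA_{[j]}^H,\qquad \Phi_k(\theta_k)=\operatorname{Cov}(u_k\mid y_k)^{-1},$$

$$F(Q,A)=\sum_j\alpha_j\log|\Xi_j|+\sum_kw_k\big\langle\log|\Phi_k|\big\rangle_k,\qquad F^*=\sup F.\tag{2}$$

**Lemma 1.** $C\ge F^*$.

**Proof.** See Appendix A. □

## 3. Capacity under Interference and Channel Uncertainty

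**Theorem 1.** Fix $\hat H$, the weights, $\nu\ge1$, $\bar c<\infty$ and

$$c<\frac{w_K}{(\nu+1)w_1}.$$

Suppose that all states satisfy

$$I\preceq R_k\preceq\nu I,\qquad P\|H_k-\hat H_k\|_F^2\le\bar c.\tag{3}$$

Suppose also that $P\|H_k-\hat H_k\|_F^2\le c$ holds on $\Theta_k$ for static users and in the mean for fading users. Then $C=F^*$ whenever $P\ge P_0$, where $P_0$ depends only on the fixed quantities.

The next two theorems concern the sum capacity of single-antenna users with known noise, so $M_k=R_k=w_k=1$. Let $h_k=\hat H_k/\|\hat H_k\|$. We speak of *isotropic fading errors* if $H_k=\hat H_k+D_k/\sqrt P$, where every $D_k$ has the law of one fixed, bounded, unitarily invariant row vector $D$.

**Theorem 2.** Let $K=2$ and $\varrho=|h_1h_2^H|>0$.

(a) For all isotropic fading errors, $C=F^*$ for all sufficiently large $P$.

(b) For static errors in the balls $\|H_k-\hat H_k\|\le\varepsilon$, there are $\delta>0$ and $P_0$, depending only on $\hat H$, such that $C=F^*$ whenever $P\ge P_0$ and $\varepsilon^2P\le P^\delta$. If $\varepsilon^2=P^{-a}$ with $1-\delta\le a<1$, then as $P\to\infty$,

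$$C=(1+a)\log P+\log\frac{(1+\varrho)|\hat H\hat H^H|}{8}+o(1).\tag{4}$$

**Theorem 3.** Let $\beta=\|\sum_kh_k^Hh_k\|$. For isotropic fading errors with

$$1+\frac{\mathbb E\|D\|^2}{K}\le\frac{K}{20\beta},\tag{5}$$

$C=F^*$ holds for all sufficiently large $P$.

**Remark 1.** The quantity $\mathbb E\|D\|^2/K$ is the ratio of error power to noise power under white transmission. For bounded $\beta$, condition (5) lets it grow linearly in $K$.

**Remark 2.** Additional transmit antennas are allowed if the channel matrices are known or lie in static Frobenius balls. Restrict the input to the row space of $\hat H$ for achievability, and restrict the errors to that space for the converse.

## 4. Applications

### 4.1. Relationship to Existing Work

#### 4.1.1. Worst-Case Noise

With $c=\bar c=0$, Theorem 1 addresses the problem of unknown inter-cell interference from [11, Section 4.2.1]. The sets of covariances need not be convex, small or ordered. They may consist of finitely many interfering beams, or the beams may change randomly over time. Unlike the computation in [11], the theorem requires high power and enough transmit antennas.

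#### 4.1.2. Compound and Fading Broadcast Channels

For fading users, (2) is a linear-assignment rate as studied in [2]. For static users, it is a common-description rate as in [4], where multiple descriptions are shown to do better on some channels. Under our hypotheses, no scheme improves on (2). The pre-log $1+a$ in (4) agrees with the converse for fading channels in [9]. Equation (4) concerns static errors and also gives the constant term.

### 4.2. Novel Results

#### 4.2.1. A Closed Formula

**Theorem 4.** Let $\hat H=I$, $M_k=R_k=w_k=1$ and $p=P/K$, and let the errors be static in balls of radius $\varepsilon$. If

$$\varepsilon(1-\varepsilon)p>1\qquad\text{and}\qquad(1+\varepsilon^2p)\Big(\frac1K+2\varepsilon\Big)\le1,$$

then

$$C=K\log\frac{p}{1+\varepsilon^2p}.\tag{6}$$

For example, ten users with $\varepsilon=0.05$ and $p=1000$ have sum capacity exactly $10\log(1000/3.5)$.

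#### 4.2.2. Absence of a Saddle Point

In Theorem 4, fix $s=\varepsilon^2p\in(0,K-1)$ and let $p\to\infty$. With a known channel, zero forcing achieves $K\log p-o(1)$ uniformly over the balls. Hence (1) exceeds the capacity by at least $K\log(1+s)-o(1)$.

The limit $K-1$ is sharp for (6). Suppose $s>K-1$. Give each user a private stream of power $s'/\varepsilon^2$ with $s'\le s$, and spend the remaining power on a common stream along $(1,\dots,1)^T$, as in rate splitting [5]. This achieves

$$\log\frac{s}{s'}+K\log\frac{s'}{\varepsilon^2(1+s')}+o(1).$$

The choice $s'=s$ gives (6), but the unique maximizer is $s'=K-1$.

## 5. Proof of the Theorems

Let $W_k$ be the linear MMSE filter for estimating $u_k$ from $y_k$, and put $G_k=A_k-W_kH_k$. The error $e_k=u_k-W_ky_k=G_kx-W_kz_k$ satisfies

$$\Phi_k^{-1}=G_kQG_k^H+W_kR_kW_k^H=G_kQA_k^H.\tag{7}$$

Asymptotic notation refers to $P\to\infty$ under (3) and is uniform over the states.

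### 5.1. Existence of a Solution

Call $(Q,A)$ *regular* if $Q^{-1}=O(1/P)$ and $A=\hat H+O(P^{-1/2})$. Let $\Pi_k$ be the orthogonal projector onto the null space of $A_kQ^{1/2}$. Put $b_k=G_kQ^{1/2}$ and $b_k^0=-\hat H_kQ^{1/2}\Pi_k$.

**Lemma 2.** For large $P$, $F$ has a regular maximizer. Every regular pair satisfies $b_k^0=O(1)$ and

$$b_k=b_k^0-(H_k-\hat H_k)Q^{1/2}\Pi_k+o(1),\qquad \Phi_k^{-1}=R_k+b_kb_k^H+o(1).\tag{8}$$

**Proof.** The choice $Q=(P/N)I$, $A=\hat H$ with the suboptimal filters $I$ gives $F\ge\sum_kw_kM_k\log P-O(1)$. Consider any pair that does at least as well.

Multiplying $A_k$ from the left by an invertible matrix leaves $F$ unchanged, so normalize $\operatorname{Cov}(u_k)=PI$. Then

$$\log|\Xi_j|\le\sum_{k\le j}M_k\log P,\qquad \Phi_k^{-1}\succeq\frac{P}{1+P\|H_k\|^2}I.$$

Every term of (2) with positive weight is therefore within $O(1)$ of its upper bound. It follows that $\Xi_K^{-1}=O(1/P)$, and that each user has a state with $\Phi_k^{-1}=O(1)$. By (7) and (3), the filters $W_k^0$ of these states are bounded and

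$$AQ^{1/2}=\operatorname{diag}(W_1^0,\dots,W_K^0)\,\hat HQ^{1/2}+O(1).$$

All singular values on the left are of order $\sqrt P$. Hence $Q^{-1}=O(1/P)$ and $(W_k^0)^{-1}=O(1)$. The normalized superlevel set is thus compact, and a maximizer exists. Replacing $A_k$ by $(W_k^0)^{-1}A_k$ makes it regular.

For a regular pair, the filter $I$ shows that $\Phi_k^{-1}=O(1)$ in all states. By (7), $W_k$ and $b_k$ are bounded. So $G_k=O(P^{-1/2})$, and therefore $W_k=I+O(P^{-1/2})$. The last equality in (7) gives $b_k(I-\Pi_k)=O(P^{-1/2})$. Since $b_k\Pi_k=-W_kH_kQ^{1/2}\Pi_k$, the remaining claims follow. □

### 5.2. Optimality Conditions

For $k\le j$, let $J_{jk}$ be the $k$-th block row of $\Xi_j^{-1}A_{[j]}$.

**Lemma 3.** At a maximizer of $F$, there are $\mu\ge0$ and, for each static user, a finitely supported law $\pi_k$ on the minimizers of $|\Phi_k|$, such that

$$w_k\,\mathbb E[\Phi_kG_k]=\sum_{j\ge k}\alpha_jJ_{jk},\tag{9}$$

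$$\sum_j\alpha_jA_{[j]}^H\Xi_j^{-1}A_{[j]}-\sum_kw_k\mathbb E[G_k^H\Phi_kG_k]=\mu I,\qquad \mu(P-\operatorname{tr}Q)=0.\tag{10}$$

Expectations are under $\pi_k$. The number of atoms for a static user is bounded in terms of $N$.

**Proof.** Since $W_k$ minimizes the error covariance, it can be held fixed in differentiating. Thus

$$-d\log|\Phi_k|=2\operatorname{Re}\operatorname{tr}\big(dA_k\,Q\,G_k^H\Phi_k\big)+\operatorname{tr}\big(G_k^H\Phi_kG_k\,dQ\big).$$

The same formula gives $d\log|\Xi_j|$ if $A_k$ and $G_k$ are replaced by $A_{[j]}$, and $\Phi_k$ by $\Xi_j^{-1}$. The generalized gradient of a minimum of smooth functions over a compact set is the convex hull of the active gradients [20, Section 2.8]. The multiplier rule [20, Theorem 6.1.1] and Carathéodory's theorem give the claim. □

### 5.3. Proof of the Converse

The following inequality limits what a signal $a$ can gain against interference $L\gamma$ whose coefficient $L$ is unknown and has mean zero. Here $\mathrm{KL}(\gamma^n)$ is the relative entropy with respect to the standard Gaussian law.

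**Lemma 4.** Let $\omega_1,\dots,\omega_n$ be identically distributed, with arbitrary dependence. Let $\Psi(\omega)\succ0$ and $L(\omega)$ be matrices such that $\Psi$, $\Psi^{-1}$ and $L$ are bounded and $\mathbb EL=0$. Suppose that, for some $\kappa>0$,

$$\Gamma:=\mathbb E[L^H\Psi^{-1}L]\preceq\kappa I,\qquad \Psi^{-1}(\Psi-LL^H)\Psi^{-1}\succeq\kappa(\mathbb E\Psi)^{-1}\ \text{ a.s.}\tag{11}$$

Let $(a^n,\gamma^n)$ be independent of $\omega^n$, with finite second moments and otherwise arbitrary joint law. Put $o_i=a_i-\Psi_i^{-1}(L_i\gamma_i+f_i)$, where, given $\omega^n$, the $f_i\sim\mathcal{CN}(0,\Psi_i-L_iL_i^H)$ are independent noises. Then

$$h(o^n\mid\omega^n)\ge n\,\mathbb E\log|\pi e\Psi^{-1}|+\sum_i\operatorname{tr}\big(\Gamma(\mathbb E[\gamma_i\gamma_i^H]-I)\big)-\kappa\,\mathrm{KL}(\gamma^n).$$

**Proof.** See Appendix B. □

Now fix $(Q,A,\mu,\pi_k)$ with the properties listed in Lemma 3. The pair $(Q,A)$ need not be known to maximize $F$. We construct auxiliary signals under the *reference law* $x\sim\mathcal{CN}(0,Q)$.

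Let $\mathcal J=\{j:\alpha_j>0\}$, and choose $\tau>0$. Put $\tau_K=\tau$, $\tau_j=2\tau$ for $j<K$, and $\Lambda_j=I-\tau_j\Xi_j^{-1}$. We require:

**(C1)** $\Lambda_j\succ0$ for $j\in\mathcal J$, and $Z_j:=2\tau\Lambda_j^{-1}-\tau(\Lambda_K^{-1})_{[j],[j]}\succ0$ for $j\in\mathcal J\setminus\{K\}$.

Put $Z_K=\tau\Lambda_K^{-1}$. With independent $z^{(j)}\sim\mathcal{CN}(0,Z_j)$, define

$$\tilde x=x+A^{-1}z^{(K)},\qquad g=g^{(K)}=\Lambda_KA\tilde x,\qquad g^{(j)}=\Lambda_j\big(A_{[j]}\tilde x+z^{(j)}\big)\quad(j<K).$$

Each $g^{(j)}$ is the MMSE estimate of $u_{[j]}$ in noise of covariance $\tau_j\Lambda_j^{-1}$. Hence $q^{(j)}=u_{[j]}-g^{(j)}$ is independent of $g^{(j)}$, and

$$\operatorname{Cov}(q^{(j)})=\tau_jI,\qquad \operatorname{Cov}(g^{(j)})=\Lambda_j\Xi_j,\qquad \mathbb E[q_k^{(j)}\mid x]=\tau_jJ_{jk}x.\tag{12}$$

Let $\mathbf g$ collect all $g^{(j)}$ with $j\in\mathcal J$, and let $\mathbf g_k$ collect their $k$-th blocks for $j\ge k$.

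Fix a user $k$. Let $\omega=(\theta_k,j)$, where $\theta_k\sim\pi_k$ and, independently, $j\ge k$ has probability $\alpha_j/w_k$. Define

$$\Psi=\Phi_k-\tau_j^{-1}I,\qquad V=\Phi_kG_k-J_{jk}.$$

Equation (9) says that $\mathbb EV=0$. Equation (7) gives $VQA_k^H=0$. Since $\operatorname{Cov}(\tilde x,g)=QA^H$, the vector $V\tilde x$ is uncorrelated with both $u_k$ and $g_k$.

To remove its correlation with the rest of $\mathbf g_k$, put $\eta^{(l)}=(\Lambda_lz^{(l)})_k$ and

$$d=V\tilde x-\sum_{l\in\mathcal J,\ k\le l<K}\operatorname{Cov}(V\tilde x,g_k^{(l)})\operatorname{Cov}(\eta^{(l)})^{-1}\eta^{(l)}.\tag{13}$$

For each $\omega$, the vector $d$ is a linear function of $\mathbf g$, is uncorrelated with $(u_k,\mathbf g_k)$, and has $\mathbb E[d\mid x]=Vx$. Let $\gamma$ be the whitened innovation of $\mathbf g$ given $\mathbf g_k$. Then $d=L\gamma$, where $L$ is linear in $V$, so $\mathbb EL=0$. We further require:

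**(C2)** For each $k$, $\Psi$ is uniformly positive definite, and (11) holds with some $\kappa_k>0$.

**(C3)** $\sum_kw_k\kappa_k\le w_K$.

**Lemma 5.** Under (C1)–(C3), $C=F(Q,A)=F^*$.

**Proof.** Take a reliable sequence of codes with rates $r_k$. Let $Q'=\frac1n\sum_i\mathbb E[x_ix_i^H]$ and $\Delta=Q'-Q$. Generate all auxiliary signals from the codeword by the linear equations above, with fresh noise for every symbol. The index $j$, and the state of a static user, are drawn once for the whole block. Inside entropies, symbols denote sequences of length $n$. The symbol $\mathrm{KL}$ denotes relative entropy, conditional where indicated, with respect to the reference law.

*Step 1: simulating the receiver.* With $f$ as in Lemma 4, put

$$\zeta=\tau_j^{-1}q_k^{(j)}+d+f.$$

Under the reference law, $\operatorname{Cov}(\zeta)=\tau_j^{-1}I+\Psi=\Phi_k$ and $\mathbb E[\zeta\mid x]=\Phi_kG_kx$. So $\zeta$ and $\Phi_ke_k$ have the same conditional law given $x$. Consequently, for every input, $\hat y=u_k-\Phi_k^{-1}\zeta$ has the law of $W_ky_k$. The filter $W_k$ is invertible because $\Phi_k^{-1}\prec\tau_jI\prec\operatorname{Cov}(u_k)$.

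With $o=u_k-\Psi^{-1}(d+f)$, we have $\hat y-g_k^{(j)}=\Phi_k^{-1}\Psi\,(o-g_k^{(j)})$. Give $g_k^{(j)}$ to the receiver and apply Fano's inequality. Since conditioning reduces entropy,

$$nr_k-o(n)\le\sum_{j\ge k}\frac{\alpha_j}{w_k}I(m_k;g_k^{(j)})+h(o-g_k^{(j)}\mid\omega)-h(o\mid\mathbf g_k,m_k,\omega).\tag{14}$$

*Step 2: the cooperative bound and its slack.* The messages are independent, so $\sum_{k\le j}I(m_k;g^{(j)})\le I(x;g^{(j)})$. By (12),

$$I(x;g^{(j)})=nU_j-\mathrm{KL}(g^{(j)}),$$

$$U_j=\log|\tau_j^{-1}\Xi_j|+\operatorname{tr}\Big(\big(A_{[j]}^H\Xi_j^{-1}A_{[j]}-\tau_j\sum_{k\le j}J_{jk}^HJ_{jk}\big)\Delta\Big).$$

For $j<K$ we use only $\sum_{k\le j}I(m_k;g_k^{(j)})\le nU_j$. For $j=K$ we keep the slack:

$$\sum_kI(m_k;g_k)\le nU_K-\sigma,\qquad \sigma=\mathrm{KL}(g)+\sum_kI(m_k;g\mid g_k)\ge0.\tag{15}$$

*Step 3: the two entropies.* Under the reference law, $o-g_k^{(j)}$ has covariance $\tau_jI+\Psi^{-1}$. Its conditional mean given $x$ is $Yx$, where $Y=\tau_jJ_{jk}-\Psi^{-1}V$. Bounding entropy by cross-entropy gives

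$$\tfrac1nh(o-g_k^{(j)}\mid\omega)\le\mathbb E\log|\pi e(\tau_jI+\Psi^{-1})|+\mathbb E\operatorname{tr}\big(Y^H(\tau_jI+\Psi^{-1})^{-1}Y\Delta\big).\tag{16}$$

For the other entropy, apply Lemma 4 with $a=u_k$, conditionally on $(\mathbf g_k,m_k)$. The remaining components of $\mathbf g$ are generated from $g$ by the same kernel as under the reference law. The chain rule therefore gives

$$\mathrm{KL}(\gamma\mid\mathbf g_k,m_k)\le\mathrm{KL}(\mathbf g\mid g_k,m_k)=\mathrm{KL}(g\mid g_k,m_k)=I(m_k;g\mid g_k)+\mathrm{KL}(g\mid g_k)\le\sigma.$$

Hence

$$h(o\mid\mathbf g_k,m_k,\omega)\ge n\,\mathbb E\log|\pi e\Psi^{-1}|+n\,\mathbb E\operatorname{tr}(V^H\Psi^{-1}V\Delta)-\kappa_k\sigma.\tag{17}$$

*Step 4: summation.* Multiply (14) by $w_k$, sum over $k$, and insert the bounds of Steps 2 and 3. Since $(\tau_jI+\Psi^{-1})\Psi=\tau_j\Phi_k$, the terms without $\Delta$ or $\sigma$ add up to $nF(Q,A)$. Expanding both sides shows that

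$$\tau_jJ_{jk}^HJ_{jk}+V^H\Psi^{-1}V-Y^H(\tau_jI+\Psi^{-1})^{-1}Y=(J_{jk}+V)^H\Phi_k^{-1}(J_{jk}+V).$$

The right side equals $G_k^H\Phi_kG_k$. By (10), the coefficient of $\Delta$ is therefore $\mu I$. We obtain

$$\sum_kw_kr_k-o(1)\le F(Q,A)+\mu\operatorname{tr}\Delta-\frac\sigma n\Big(w_K-\sum_kw_k\kappa_k\Big)\le F(Q,A).$$

Lemma 1 gives the reverse inequality. □

### 5.4. The Conditions at High Power

Consider any sequence of problems satisfying (3) with $P\to\infty$, together with regular maximizers and multipliers from Lemma 3. Along a subsequence, $Q/P$ converges to some $\bar Q\succ0$, and $\mu P$, $b_k^0$ and $\Pi_k$ converge. We may also assume that the laws under $\pi_k$ of $(D_k,R_k)$ converge weakly, where $D_k=\sqrt P(H_k-\hat H_k)$. We call the result a *limit point* and keep the same symbols for the limits, with $\bar\mu=\lim\mu P$.

At a limit point, (8) becomes

$$b_k=b_k^0-D_k\bar Q^{1/2}\Pi_k,\qquad \Phi_k=(R_k+b_kb_k^H)^{-1}.$$

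Put $B_k=\mathbb E[b_k^H\Phi_kb_k]$ and $t_k=\operatorname{tr}B_k$, so that $t_k<M_k$. Let $P_j$ be the orthogonal projector onto the range of $\bar Q^{1/2}\hat H_{[j]}^H$. Multiply (9) by $Q^{1/2}$ from the right and (10) by $Q^{1/2}$ from both sides. In the limit,

$$\mathbb E[\Phi_kb_k]=0,\qquad \sum_j\alpha_jP_j-\sum_kw_kB_k=\bar\mu\bar Q.\tag{18}$$

The trace of the left side of the second equation is positive, so the power constraint is active. With $\lambda=\|\bar Q\|$,

$$\operatorname{tr}\bar Q=1,\qquad \bar\mu=\sum_kw_k(M_k-t_k),\qquad \bar\mu\lambda\le w_1.\tag{19}$$

**Lemma 6.** Suppose that a limit point satisfies

$$\sum_kw_k\|B_k\|<w_K,\qquad \|B_k\|\,I\prec\mathbb E\Phi_k\quad\text{for all }k.\tag{20}$$

Then (C1)–(C3) hold for all large $P$ in its subsequence.

**Proof.** Choose $\kappa_k>\|B_k\|$ such that (20) remains true with $\kappa_k$ in place of $\|B_k\|$. This gives (C3). For fixed $\tau$ we have $\Lambda_j=I+O(1/P)$, which gives (C1).

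Next, $V=O(P^{-1/2})$ and $\operatorname{Cov}(\tilde x,g_k^{(l)})=QA_k^H+O(1)$. So the coefficients in the sum in (13) tend to zero, and $d=\Phi_kb_kQ^{-1/2}x+o(1)$ in mean square. The matrices $\Phi_k$, $\Phi_k^{-1}$ and $b_k$ are bounded independently of $\tau$. Therefore

$$\Psi^{-1}(\Psi-LL^H)\Psi^{-1}=R_k+O(1/\tau)+o(1).$$

For a unit vector $v$, we have $Lv=\operatorname{Cov}(d,v^H\gamma)=\Phi_kb_kv'+o(1)$. Here $v'=\operatorname{Cov}(Q^{-1/2}x,v^H\gamma)$ has norm at most one and does not depend on $\omega$. Thus

$$\|\Gamma\|\le\|B_k\|+O(1/\tau)+o(1).$$

Since $R_k\succeq I$, condition (C2) follows by taking first $\tau$ and then $P$ large. □

To prove that (C1)–(C3) can be met for all large $P$, it now suffices to verify (20) at every limit point. Indeed, a sequence of exceptions would have a limit point, contradicting Lemma 6.

### 5.5. Proof of Theorems 1–3

**Proof of Theorem 1.** Put $X_k=D_k\bar Q^{1/2}\Pi_k=b_k^0-b_k$. By the first equation in (18) and $\Phi_k\preceq I$,

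$$t_k\le t_k+\operatorname{tr}\big(b_k^{0H}\,\mathbb E[\Phi_k]\,b_k^0\big)=\mathbb E\operatorname{tr}(X_k^H\Phi_kX_k)\le c\lambda<\frac1{\nu+1}.$$

In particular $t_k<1/2$, so (19) gives $\bar\mu\ge\frac12\sum_kw_k$. Hence

$$\sum_kw_k\|B_k\|\le c\lambda\sum_kw_k\le2cw_1<w_K.$$

Moreover,

$$\Phi_k\succeq(\nu I+b_kb_k^H)^{-1}\succeq\nu^{-1}\big(1-\operatorname{tr}(b_k^H\Phi_kb_k)\big)I.$$

So $\mathbb E\Phi_k\succeq\nu^{-1}(1-t_k)I\succ t_kI$, and (20) holds. □

In Theorems 2 and 3 we have $\mathbb E\Phi_k=1-t_k$. We first show that $b_k^0=0$ at every limit point. Suppose otherwise.

For isotropic fading, the function $z\mapsto\mathbb E\log(1+\|zb_k^0-X_k\|^2)$ on $\mathbb C$ is radial and strictly subharmonic. Its radial derivative at $z=1$ is then positive. But this derivative equals $2\operatorname{Re}(\mathbb E[\Phi_kb_k]b_k^{0H})$, which vanishes by (18).

For static balls and $K=2$, the vector $X_k$ ranges over a centered disc in the complex line through $b_k^0$. By (8), the limit law is supported on the maximizers of $\|b_k^0-X_k\|$. All of them give the same nonzero $b_k$, again contradicting (18).

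**Proof of Theorem 2.** For fading errors let $\xi$ be the squared modulus of the first entry of $D$. For static errors, first let $\varepsilon^2P\to c<\infty$ and put $\xi=c$.

Write $s_k=h_k\bar Qh_k^H$. The matrix $\bar Q^{1/2}\Pi_k\bar Q^{1/2}$ has rank one, with eigenvalue $|\bar Q|/s_k$. By (8),

$$F^*-\log\big(P^2|\hat H\hat H^H|\big)\to f(\bar Q):=\log|\bar Q|-\sum_{k=1}^2\mathbb E\log\Big(1+\xi\frac{|\bar Q|}{s_k}\Big).\tag{21}$$

The same expansion holds for $F(PQ_0,\hat H)$ with any fixed $Q_0\succ0$ of unit trace. So $\bar Q$ maximizes $f$ among such matrices.

Condition (20) holds if $t_1,t_2<1/2$. This is clear if $\xi=0$ almost surely, so assume otherwise. Let $(1\pm r)/2$ be the eigenvalues of $\bar Q$, with $0\le r<1$. The matrix $\sum_kh_k^Hh_k$ has eigenvalues $1\pm\varrho$, so $s_1+s_2\le1+r\varrho$. Aligning the eigenvectors of the two matrices gives equality with $s_1=s_2$. For fixed $r$, the function $f$ is symmetric, strictly increasing and strictly concave in $(s_1,s_2)$. Hence $s_1=s_2=(1+r\varrho)/2$ and $t_1=t_2=:t>0$, and $r$ maximizes

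$$\varphi(r)=\log\frac{1-r^2}{4}-2\,\mathbb E\log\Big(1+\frac{\xi(1-r^2)}{2(1+r\varrho)}\Big).$$

Therefore

$$0\ge\varphi'(r)=-(1-2t)\frac{2r}{1-r^2}+\frac{2t\varrho}{1+r\varrho},$$

which forces $t<1/2$. This proves (a). It also proves $C=F^*$ in (b), uniformly for bounded $c=\varepsilon^2P$.

To let $c$ grow, write $\varphi^*(c)=\max\varphi$. Let $\mathcal G$ be the set of pairs $(c,P)$ for which there are data with the properties in Lemma 3 that satisfy (C1)–(C3) and

$$\left|\frac{e^{F(Q,A)}}{P^2|\hat H\hat H^H|\,e^{\varphi^*(c)}}-1\right|\le\frac1{1+c}.$$

The number of atoms is bounded, and all these conditions are first-order statements about real polynomials. By the Tarski–Seidenberg theorem, $\mathcal G$ is semialgebraic. So is the function

$$P_1(c)=\sup\big(\{1\}\cup\{P>0:(c,P)\notin\mathcal G\}\big).$$

We have just shown that $P_1$ is bounded on bounded sets. A semialgebraic function of one variable grows at most polynomially at infinity [21, Section 2.6]. Thus $P_1(c)\le C_0(1+c)^m$ for some $C_0$ and $m\ge1$, and we may take $\delta=1/(2m)$.

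Finally, with $y=c(1-r^2)/(2(1+r\varrho))$,

$$e^{\varphi(r)}=\frac{1+r\varrho}{2c}\cdot\frac{y}{(1+y)^2}\le\frac{1+\varrho}{8c}.$$

As $c\to\infty$, the choice $y=1$ forces $r\to1$, so the bound is asymptotically attained. This gives (4). □

**Proof of Theorem 3.** Put $t=\mathbb E[\|D\|^2/(K+\|D\|^2)]$. By Jensen's inequality and (5), $1-t\ge20\beta/K$.

The matrix $C_k=\bar Q^{1/2}\Pi_k\bar Q^{1/2}$ satisfies $C_k\preceq\bar Q$ and $1-\lambda\le\operatorname{tr}C_k\le1$. Jensen's inequality over the direction of $D$ gives $t_k\le t$. By (19),

$$K(1-t)\le\bar\mu\le K,\qquad \frac1K\le\lambda\le\beta\lambda\le\frac1{20}.$$

The second equation in (18) can be written as

$$\bar Q^{-1}=\bar\mu I+\sum_kO_k^HS_kO_k,\qquad O_k=I-\frac{\bar Qh_k^Hh_k}{h_k\bar Qh_k^H},\qquad S_k=\mathbb E\frac{D^HD}{1+DC_kD^H}.\tag{22}$$

Appendix C shows that

$$\frac{t}{1+\lambda}I\preceq S_k\preceq\frac{t}{1-2\lambda}I.\tag{23}$$

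Let $\lambda_0$ be the least eigenvalue of $\bar Q$. Every unit vector $v$ satisfies $\|O_kv\|^2\le2+2(\lambda/\lambda_0)|h_kv|^2$. Evaluating (22) at an eigenvector for $\lambda_0$ gives

$$\frac1{\lambda_0}\le K+\frac{10}{9}\Big(2K+\frac1{10\lambda_0}\Big),\qquad\text{so}\qquad\frac1{\lambda_0}\le\frac{29K}{8}.$$

A unit eigenvector $v$ for $\lambda$ satisfies $\|O_kv\|^2\ge|v^HO_kv|^2\ge1-2(\lambda/\lambda_0)|h_kv|^2$. Hence

$$\frac1\lambda\ge K(1-t)+\frac{tK(1-7.25\beta\lambda)}{1+\lambda}\ge K(1-8.25\beta\lambda).$$

In particular $K\lambda<1.71$, and so $10.25\beta\lambda<20\beta/K\le1-t$. It follows that

$$\|B_k\|\le\frac{\lambda t}{1-2\lambda}\le\frac{t}{K(1-10.25\beta\lambda)}<\frac1K<1-t_k.$$

This is (20). □

### 5.6. Proof of Theorem 4

Take $Q=pI$ and $A=I$, and put $v=1+\varepsilon^2p$. The filter $1$ shows that $\Phi_k\ge1/v$ in every state. Let

$$a=1-v/p,\qquad b=\sqrt{\varepsilon^2-v^2/p^2}.$$

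The hypotheses give $0<b<\varepsilon<1/2$ and $a>1-\varepsilon$. Also $1+b^2p=av$.

Let $\mathbf e_i$ denote the unit row vectors. Take $\pi_k$ uniform on the channels $a\mathbf e_k\pm b\mathbf e_i$ with $i\ne k$, which lie in the ball. In these states

$$W_k=1,\qquad \Phi_k=1/v,\qquad G_k=(v/p)\mathbf e_k\mp b\mathbf e_i.$$

So these states minimize $\Phi_k$, and (9) and (10) hold with $\mu=1/(pv)$. The value of $F$ is (6).

Choose $1/\tau=1/p+b/v$, so that (C1) holds. Then $\Psi=(a-b)/v>0$, $\operatorname{Cov}(\tilde x)=(p+v/b)I$ and $d=\mp(b/v)\tilde x_i$. The ratio $q=LL^H/\Psi$ satisfies

$$1-q=\frac{1/v-2b}{a-b}\ge\frac1v-2\varepsilon\ge\frac1K.$$

The $\tilde x_i$ are independent, so $\|\Gamma\|=q/(K-1)\le1/K$. Thus (C2) and (C3) hold with $\kappa_k=1/K$, and Lemma 5 applies. □

## 6. Conclusions and Future Work

Under (C1)–(C3), the optimality conditions of robust dirty paper coding certify optimality among all codes. The certificate uses a distribution over states instead of one least favorable state. It therefore applies to fading, and to static problems without a saddle point.

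The theorems do not describe the whole capacity region, and they exclude unbounded error laws and systems with more receive than transmit antennas. The constants $P_0$ and $\delta$ are not explicit. For three or more users, we do not know whether dirty paper coding remains optimal at arbitrarily large error-to-noise ratios.

## Appendix A. Proof of Lemma 1

We use the binning scheme of [13], with an approximation of the state set as in [22]. By continuity assume $\operatorname{tr}Q<P$. Put $I_k=I(u_k;u_{[k-1]})$ and $r_k=\langle I(u_k;y_k)\rangle_k-I_k$, so that $\sum_kw_kr_k=F(Q,A)$. Fix $\eta>0$. Give user $k$ a total of $\lceil e^{n(r_k-4\eta)}\rceil$ bins, each containing $\lceil e^{n(I_k+2\eta)}\rceil$ independent words drawn from the law of $u_k^n$.

Encode the users in order. Scan the bin of $m_k$, and let $\imath$ be the information density of a word with the previously selected words. Accept the word with probability $e^{\imath-n(I_k+\eta)}$ if this is at most one, and reject it otherwise. By Chernoff's bound, the selected tuple is exponentially close in total variation to the i.i.d. law of $u^n$. Send $A^{-1}u_i$ at time $i$. If encoding fails or the energy exceeds $nP$, send zero.

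Receiver $k$ looks for a word whose information density with $y_k^n$, given the states, is at least $n(r_k+I_k-\eta)$. The selected word passes except with exponentially small probability, uniformly over static states. A word from another bin is independent of the output, so it passes with probability at most $e^{-n(r_k+I_k-\eta)}$. The average error probability is thus exponentially small. A user with only one bin has nothing to decode.

For static users, take an $n^{-2}$-net of $\Theta_k$, which has polynomial size. Some realization of the codebooks and of the encoder's randomness is reliable at all net points. Replacing a state by the nearest net point changes the output law by $o(1)$ in total variation, by the energy bound and Pinsker's inequality. The receiver may therefore decode for that point. Letting $\eta\to0$ shows that the rates $\max(r_k,0)$ lie in the capacity region. □

## Appendix B. Proof of Lemma 4

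We use the geometric Brascamp–Lieb inequality in its entropy form [23,24]. If $T_lT_l^H=I$, $c_l\ge0$ and $\sum_lc_lT_l^HT_l=I$, then

$$\sum_lc_l\,\mathrm{KL}(T_lv)\le\mathrm{KL}(v).$$

The complex case is the real case in twice the dimension. The condition may be weakened to $\preceq I$ by adding rank-one terms. Finite sums may be replaced by expectations, since a finite-dimensional mean lies in the convex hull of the values.

Assume $\mathrm{KL}(\gamma^n)<\infty$. Let $M$ be the dimension of $a_i$, and choose an integer $m\ge1/\kappa$. Put $v_i=(a_i',\gamma_i,z_i')$, where

$$a_i'=\kappa^{-1/2}(\mathbb E\Psi)^{1/2}a_i+z_i,$$

and $z_i\in\mathbb C^M$, $z_i'\in\mathbb C^{mM}$ are independent standard Gaussian vectors. Let $X$ be an independent matrix that selects one of the $m$ blocks uniformly and multiplies it by a uniform sign. By (11), there is a matrix $U\succeq0$ with

$$U^2=I-\kappa\Psi^{1/2}(\mathbb E\Psi)^{-1}\Psi^{1/2}-\Psi^{-1/2}LL^H\Psi^{-1/2}.$$

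Define

$$T=\big[\ \kappa^{1/2}\Psi^{1/2}(\mathbb E\Psi)^{-1/2},\ \ -\Psi^{-1/2}L,\ \ UX\ \big].$$

Then $TT^H=I$. Given $(\omega^n,X)$, the sequence $(T_iv_i)$ has the law of $(\Psi_i^{1/2}o_i)$. Because $\mathbb EL=0$ and $\mathbb EX=0$,

$$\mathbb E[T^HT]=\operatorname{diag}\big(\kappa I,\ \Gamma,\ \mathbb E[X^HU^2X]\big)\preceq\kappa I.$$

The same bound holds for $\mathbf T=\operatorname{diag}(T_1,\dots,T_n)$, whatever the dependence among the $\omega_i$. Since $h(a'^n\mid\gamma^n)\ge h(z^n)$, we obtain

$$\mathbb E\,\mathrm{KL}(\mathbf Tv^n)\le\kappa\,\mathrm{KL}(v^n)\le\kappa\,\mathrm{KL}(\gamma^n)+\kappa\sum_i\big(\mathbb E\|a_i'\|^2-M\big).$$

On the other hand, $\operatorname{tr}\mathbb E[T^HT]=M$, so the left side equals

$$n\,\mathbb E\log|\pi e\Psi^{-1}|-h(o^n\mid\omega^n)+\kappa\sum_i\big(\mathbb E\|a_i'\|^2-M\big)+\sum_i\operatorname{tr}\big(\Gamma(\mathbb E[\gamma_i\gamma_i^H]-I)\big).$$

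The terms containing $a_i'$ cancel, which proves the lemma. □

## Appendix C. Proof of Inequality (23)

Condition on $\|D\|^2=c$. By phase invariance, the conditional version of $S_k$ is diagonal in an eigenbasis of $C_k$. Let $a_1,\dots,a_K$ be the eigenvalues of $I+cC_k$, and let $\xi_1,\dots,\xi_K$ be independent unit exponentials. The $i$-th diagonal entry is

$$\mathbb E\frac{c\,\xi_i}{\sum_la_l\xi_l}=c\int_0^\infty\frac{ds}{(1+a_is)\prod_l(1+a_ls)}.$$

Put $T=a_i+\sum_la_l$ and $\bar a=\max_la_l$. The integrand lies between $e^{-Ts}$ and $(1+\bar as)^{-T/\bar a}$. So the entry lies between $c/T$ and $c/(T-\bar a)$. From $\|C_k\|\le\lambda$, $1-\lambda\le\operatorname{tr}C_k\le1$ and $\lambda\ge1/K$, we get

$$T\le(K+c)(1+\lambda),\qquad T-\bar a\ge(K+c)(1-2\lambda).$$

Averaging over $c$ gives (23). □
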